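# Inverse moments of bounded order do not cover all polynomial regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse regression by column selection starts from a pool of vectors, each indexed by a slice of the response and a polynomial of the predictor. It assumes that the pool spans the central subspace. We ask how high the degree of these polynomials must be. For a normal predictor and a polynomial link, second inverse moments are known to suffice when there is one index, and to reveal at least one direction when there are several. We show that no order suffices in general. A quartic in four variables already defeats all the inverse regression methods of order up to three, under every slicing. For each $k$, we construct a polynomial link with a relevant direction that leaves no trace in any inverse moment of order at most $k$. The recoverable subspace can be an arbitrarily small part of the central subspace, and nearly useless for predicting the sign of the response. It also follows that polynomial single-index models, whose generative exponent is at most two under additive noise, attain every even generative exponent once normal noise enters non-additively.

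## 1. Introduction

Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor $X$ by a few linear combinations $\beta_0^\top X$ that retain all its information about a response $Y$:

$$Y\perp\!\!\!\perp X\mid\beta_0^\top X. \tag{1}$$

The smallest column space for which (1) holds is the central subspace $\mathcal S_{Y|X}$ [3], and we denote its dimension by $d$.

The inverse regression methods estimate $\mathcal S_{Y|X}$ from the moments of $X$ given $Y$. Sliced inverse regression [SIR; 10] uses the first moment. Sliced average variance estimation [SAVE; 4] and directional regression [9] use the second, and the method of [15] uses the third. Jin and Luo [7] put all of them into one pool of columns,

$$\Sigma^{-1}\big[E\{Xf(X)\}-E\{Xf(X-\mu_h)\mid Y_D=h\}\big]. \tag{2}$$

Here $\Sigma=\mathrm{Var}(X)$, $Y_D$ is the sliced response, $\mu_h=E(X\mid Y_D=h)$, and $f$ is a polynomial of degree at most two. They estimate $\mathcal S_{Y|X}$ by selecting a few of these columns.

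Selection cannot recover a direction that the pool lacks, so their theory assumes the coverage condition that the pool spans $\mathcal S_{Y|X}$. They remark that coverage becomes more plausible as the pool grows, and suggest letting $f$ vary more freely. This raises a question: is there a degree of $f$ at which coverage is guaranteed?

For unrestricted links there is none, since the sign of $X_1\cdots X_d$ is invisible to inverse moments of order below $d$. We therefore consider a particularly favorable model,

$$X\sim N(0,I_p),\qquad Y=g(X)+\varepsilon, \tag{3}$$

where $g$ is a polynomial and $\varepsilon$ is independent of $X$ and possibly zero. A polynomial is large only where its argument is large, so an extreme slice of $g(X)$ always has an inflated second moment. For $d=1$, this gives coverage at order two, whatever the degree of $g$ [2, 6]. It is natural to expect that order two, or at least some fixed order, also works for $d>1$.

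We show that this is false. The whole pool (2) misses $X_1$ in the model

$$Y=(X_1^2-X_2^2-X_3^2-X_4^2)^2+\varepsilon. \tag{4}$$

Our main result, Theorem 1, gives a polynomial link with the same property for inverse moments of any prescribed order. The cancellation is exact. It holds for all transformations of the response at once, and it includes the mixed moments of the missed direction with the other variables.

Section 2 defines the pool of a general order and reviews what is known about its span. Section 3 explains (4) and the idea needed to go beyond it. Section 4 gives the construction, and Section 5 draws two consequences. Section 6 discusses the scope of the results. The proofs are in the Appendix.

Throughout, $X$ is standard normal; a general covariance matrix follows by a linear change of variables. We write $\mathrm{He}_j$ for the monic Hermite polynomial of degree $j$, $\partial_v$ for the derivative along $v$, and $\mathrm i$ for the imaginary unit. An *angle* is a uniform random variable on the circle. All trigonometric polynomials are real.

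## 2. A review of the coverage condition

For $k\ge1$, let $\mathcal S_k$ be the span of the vectors

$$E\big[\{Xf(X)-\nabla f(X)\}\,T(Y)\big], \tag{5}$$

where $f$ ranges over the polynomials of degree at most $k-1$ and $T$ over the bounded measurable functions. The next lemma shows that this is the right pool of order $k$.

**Lemma 1** *Let $v$ be a unit vector, let $x=v^\top X$, and let $W$ be the coordinates of $X$ in $v^\perp$. The following are equivalent:*

*(i) $v$ is orthogonal to $\mathcal S_k$;*

*(ii) $E\{\mathrm{He}_j(x)q(W)\mid Y\}=0$ for all $j\ge1$ and all polynomials $q$ with $j+\deg q\le k$;*

*(iii) the moments of $X\mid Y$ of order at most $k$ do not change when $x$ is replaced by a standard normal variable independent of $(X,Y)$.*

*Moreover, $\mathcal S_k\subseteq\mathcal S_{Y|X}$, and every column (2) lies in $\mathcal S_3$.*

After the replacement in (iii), $v$ is orthogonal to the central subspace. Consider any method that uses only the law of $Y$ and the inverse moments up to order $k$, and that stays inside the central subspace for every regression on a normal predictor. By (iii), it must stay inside $\mathcal S_k$. Thus no slicing, weighting, ensemble or column selection can improve on $\mathcal S_k$.

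In the SDR literature, coverage at order two is derived from the assumption that $E(v^\top X\mid Y)$ or $E\{(v^\top X)^2\mid Y\}$ is nonconstant for each nonzero $v\in\mathcal S_{Y|X}$ [9, 14]; see also [11]. These results do not say which links satisfy the assumption.

The closest earlier work is on learning Gaussian index models. When $d=1$, the least $k$ with $\mathcal S_k\ne\{0\}$ is the generative exponent of [6]. It can be arbitrarily large for smooth links [6], but is at most two for polynomial links with additive normal noise [6, 8]. For polynomials with several indices, Chen and Meka [2] find one direction from the second moment of an extreme slice. They find the others successively, by conditioning also on the directions already obtained. This scheme is developed for general links in [5]. These papers do not determine whether the repeated conditioning is necessary for polynomials, and we know of no earlier polynomial link for which $\mathcal S_2\neq\mathcal S_{Y|X}$.

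## 3. The idea of folding

Under (3), $\mathcal S_{Y|X}$ is the orthogonal complement of $\{v:\partial_vg\equiv0\}$. There is an elementary upper bound on the order needed for coverage, and it is attained at degrees three and four.

**Proposition 1** *Assume (3), and let $Q=X_1^2-X_2^2-X_3^2-X_4^2$.*

*(i) If $E\varepsilon^2<\infty$ and $k\ge\deg g$, then $\mathcal S_k=\mathcal S_{Y|X}$.*

*(ii) The first coordinate vector $e_1$ is orthogonal to $\mathcal S_2$ if $g=X_5Q$, and to $\mathcal S_3$ if $g=Q^2$. In both cases $e_1\in\mathcal S_{Y|X}$.*

Part (ii) rests on the following observation. Let $\Psi$ and $R$ be real random variables, with $R$ integrable. If $E(Re^{\mathrm it\Psi})$ is purely imaginary for all real $t$, then the law of $\Psi$ weighted by $R$ is an odd signed measure. It cancels when the line is folded at zero:

$$\mathrm{Re}\,E(Re^{\mathrm it\Psi})\equiv0\quad\Longrightarrow\quad E(R\mid\Psi^2)=0. \tag{6}$$

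For the form $Q$, we have

$$E\{(X_1^2-1)e^{\mathrm itQ/2}\}=\frac{(1-\mathrm it)^{-3/2}-(1-\mathrm it)^{-1/2}}{(1+\mathrm it)^{3/2}}=\frac{\mathrm it}{(1+t^2)^{3/2}}, \tag{7}$$

so $E(X_1^2\mid Q^2)=1$.

To hide a variable $x$ to a higher order, one might try $\Psi=A-A'$, where $A$ depends on $x$ and $A'$ is independent of $(A,x)$. Up to sign, the characteristic function of $A'$ should then have the same phase as $E\{\mathrm{He}_j(x)e^{\mathrm itA}\}/(\mathrm it)$. There are two obstacles. Each $j$ asks for a different law of $A'$, and that law must be exactly the law of a polynomial in normal variables.

We remove both by letting $x$ enter with a random strength. Replace $x$ in $A$ by a standard normal variable whose conditional correlation with $x$ is $\lambda$, where $\lambda$ is random and dependent on $A'$. The moment of order $j$ is then multiplied by $\lambda^j$, so it involves the law of $A'$ *reweighted* by $\lambda^j$. Different orders now involve different laws, and we only need to construct the weights.

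## 4. Polynomial links hidden to any order

### 4.1. A positive weight for each order

Fix $m\ge1$. Let $V_1,V_2,V_3$ be standard normal vectors of dimensions $4m+2$, $6m$ and $4m^2$, and let $\omega=(\omega_1,\omega_2,\omega_3)$ be three angles, all mutually independent. Write $U_i=\|V_i\|^2/2$, and let $V_{11}$ be the first coordinate of $V_1$. For a constant $L>0$, define

$$\Psi=(U_1\sin^2\omega_1)^m-(U_2\sin^2\omega_2)^m-L\,U_3^m\sin\omega_3. \tag{8}$$

The first term will carry the hidden variable. The second reproduces the required phases, and the third makes the weights positive.

**Proposition 2** *For all sufficiently large $L$, there are strictly positive trigonometric polynomials $\rho_1,\dots,\rho_m$ such that*

$$E\{\mathrm{He}_{2j}(V_{11})\cos^{2j}(\omega_1)\,\rho_j(\omega)\mid\Psi^2\}=0,\qquad j=1,\dots,m. \tag{9}$$

### 4.2. Realizing the weights

Positivity allows the weights in (9) to be, up to constants, the even conditional moments of a single trigonometric polynomial $\lambda$. This is Lemma 4 in Appendix A. Let $\omega_4$ be one more angle, and let $x$ and the vector $\xi$ be standard normal. These are independent of each other, of $\omega$, and of the coordinates of $V=(V_1,V_2,V_3)$ other than $V_{11}$.

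**Proposition 3** *There are trigonometric polynomials in $(\omega,\omega_4)$, a scalar $\lambda\not\equiv0$ and a vector $\eta$, with $\lambda^2+\|\eta\|^2=1$ and the following property. If $V_{11}=\lambda x+\eta^\top\xi$ in (8), then*

$$E\{\mathrm{He}_r(x)\mid\Psi^2\}=0,\qquad r=1,\dots,2m+1. \tag{10}$$

### 4.3. The mixed moments

It remains to make $\Psi^2$ a polynomial, and to remove the mixed moments in Lemma 1(ii). Given $k$, choose $m$ with $2m+1\ge k$. Write $X=(x,w,\zeta_1,\dots,\zeta_I)$, with each $\zeta_i\in\mathbb R^2=\mathbb C$. We proceed in three steps.

1. Generate every angle as $2k\arg\zeta_i$, using a separate $\zeta_i$ for each.
2. Let $w'=O(\psi)^\top w$, where $O(\psi)$ is the rotation of Lemma 5 in Appendix A and $\psi$ is a further set of angles. Use the coordinates of $w'$ for $\xi$ and for the coordinates of $V$ other than $V_{11}$.
3. For an integer $J$ large enough to clear all denominators, set

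$$g(X)=\Psi^2\prod_{i=1}^I\|\zeta_i\|^{2J}. \tag{11}$$

Since $\exp(2k\mathrm i\arg\zeta)=\zeta^{2k}/\|\zeta\|^{2k}$, the function $g$ is a homogeneous polynomial. The first two steps reduce every mixed moment to one that involves only $x$ and $\|w\|$. These remaining moments vanish because $\Psi$ is homogeneous in $(x,w)$.

**Theorem 1** *For every $k\ge1$, the homogeneous polynomial $g$ in (11) depends on its first variable $x$. With $W$ denoting its other variables,*

$$E\{\mathrm{He}_j(x)q(W)\mid g(X)\}=0\quad\text{whenever } j\ge1 \text{ and } j+\deg q\le k. \tag{12}$$

*Consequently, $\mathcal S_k\ne\mathcal S_{Y|X}$ in model (3), for every distribution of $\varepsilon$.*

## 5. Two consequences

Theorem 1 loses at least one direction, and it does not say that the loss is important. The next result shows that almost everything can be lost. Let $\Pi_k$ be the orthogonal projection onto $\mathcal S_k$.

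**Theorem 2** *For every $k$, there is an integer $d_k$ with the following property. For all $r\ge1$ and $\epsilon>0$, there is a polynomial $g$ such that $Y=g(X)$ satisfies*

*(i) $\dim\mathcal S_k\le d_k$ and $\dim\mathcal S_{Y|X}\ge r$;*

*(ii) $P\{c(\Pi_kX)=\mathrm{sign}(Y)\}\le1/2+\epsilon$ for every measurable classifier $c$.*

The second consequence concerns single-index models

$$Y=g(\beta_0^\top X,\varepsilon),\qquad\|\beta_0\|=1, \tag{13}$$

in which the noise need not be additive, as in the formulation of [10]. The generative exponent $k^\star$ is the least $j\ge1$ with $E\{\mathrm{He}_j(\beta_0^\top X)\mid Y\}\neq0$.

**Theorem 3** *Every positive even integer is the generative exponent of a model (13) in which $g$ is a polynomial and $\varepsilon$ is a standard normal vector independent of $X$. Neither $g$ nor the dimension of $\varepsilon$ depends on $p$.*

Damian et al. [6] prove that statistical query and low-degree polynomial algorithms need a sample size of order $p^{k^\star/2}$ in (13). Under additive noise, a polynomial link needs a sample size only about linear in $p$ [6, 8]. By Theorem 3, when the noise enters the polynomial, no fixed power of $p$ suffices for these algorithms over all polynomial links.

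## 6. Discussion

The results of [7] assume coverage, so they are not contradicted. Our theorems show that this assumption cannot be removed by fixing a larger degree for $f$, even for a normal predictor, a polynomial link and no noise. If the pool is to be enlarged from the data, a better course is the one taken in [2, 5]: let the slices depend on the directions already selected, as well as on $Y$. For polynomial links, second moments then suffice. Theorem 1 shows that moments of a fixed higher order cannot replace this step.

The examples are exceptional within their class. For instance, the proof of Proposition 1(i) shows that $\mathcal S_2=\mathcal S_{Y|X}$ whenever $E\nabla^2g(X)$ has rank $d$ and $E\varepsilon^2<\infty$. Also, both the degree and the number of variables in (11) grow with $k$, and we have not bounded them.

Two questions remain open. We do not know whether a fixed order suffices for each fixed $d\ge2$. Nor do we know whether the bound in Proposition 1(i) is attained at every degree.

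# Appendix A Preliminary results

Lemmas 2 and 3 are used for Proposition 2, Lemma 4 for Proposition 3, and Lemma 5 for Theorem 1. We write $G_a$ for a gamma variable with shape $a$ and unit scale, and $(a)_l=a(a+1)\cdots(a+l-1)$. Integrals over angles use the uniform probability measure.

## A.1 Classical gamma identities

**Lemma 2** *Let $f$ be smooth on $[0,\infty)$, with derivatives of polynomial growth.*

*(i) For $a>0$, $Ef(G_{a+1})-Ef(G_a)=Ef'(G_{a+1})$.*

*(ii) If $Z\sim N(0,I_{2a})$, then $E\{\mathrm{He}_{2j}(Z_1)f(\|Z\|^2/2)\}=(2j-1)!!\,Ef^{(j)}(G_{a+j})$.*

*(iii) Let $b$ be the squared sine of an angle independent of $G_{n+1}$. For integers $0\le l\le n$, there is a constant $c_{n,l}>0$, free of $f$, such that*

$$E\{b^l(1-b)^{n-l}f(bG_{n+1})\}=c_{n,l}\,Ef(G_{l+1/2}).$$

*Proof* Part (i) is integration by parts.

For (ii), $\|Z+\theta e_1\|^2/2$ is a gamma variable whose shape is $a$ plus a Poisson variable with mean $\theta^2/2$. Hence

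$$E\{e^{\theta Z_1-\theta^2/2}f(\|Z\|^2/2)\}=e^{-\theta^2/2}\sum_{l\ge0}\frac{(\theta^2/2)^l}{l!}Ef(G_{a+l}).$$

Compare the coefficients of $\theta^{2j}$ and apply (i) $j$ times.

In (iii), $b$ has the $\mathrm{Beta}(1/2,1/2)$ law, which the weight changes to $\mathrm{Beta}(l+1/2,n-l+1/2)$. The product of such a variable with $G_{n+1}$ has the law of $G_{l+1/2}$. □

## A.2 Differentiation by a bounded weight

**Lemma 3** *Let $S=G_M^m\sin\theta$, where $M=2m^2$ and $\theta$ is an independent angle. There are trigonometric polynomials $\sigma_0>0$ and $\sigma_1$ such that $\chi(t)=E\{\sigma_0(\theta)e^{\mathrm itS}\}$ is real and*

$$E\{\sigma_1(\theta)e^{\mathrm itS}\}=\mathrm it\,\chi(t).$$

*Proof* Let $b=\sin^2\theta$, and take

$$\sigma_1=(1-b)^{m-1}\sin\theta,\qquad\sigma_0=\sum_{l=0}^mc_l\,b^l(1-b)^{m-l}.$$

The $c_l$ are defined by the polynomial identity in $s$

$$\sum_{l=0}^mc_l\,\Gamma(m-l+\tfrac12)\,(s/2)_l=\tfrac12\Gamma(m-\tfrac12)\prod_{r=1}^m(M+ms-r). \tag{14}$$

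Each factor in the product is a positive multiple of $s/2+a$ for some $a\ge m-1/2$. Also,

$$(s/2+a)(s/2)_l=(s/2)_{l+1}+(a-l)(s/2)_l .$$

Multiplying out the factors one at a time therefore shows that all the $c_l$ are positive. Thus $\sigma_0>0$. Since $\sigma_0$ is even and $S$ is odd in $\theta$, $\chi$ is real.

By parity, it remains to prove $E\{|\sigma_1|\sin(t|S|)\}=tE\{\sigma_0\cos(t|S|)\}$. Let $U$ be an independent uniform variable on $[0,1]$, so that $\sin(ty)=tyE\cos(tyU)$. It suffices to show that two finite measures on $(0,\infty)$ agree. The first is the law of $U|S|$ weighted by $|\sigma_1S|$, and the second is the law of $|S|$ weighted by $\sigma_0$.

Integrate $y^{s-1}$ against each measure, for $\mathrm{Re}\,s=1$. The gamma and beta integrals give

$$s^{-1}E(|\sigma_1||S|^s)=\frac{\Gamma(M+ms)\,\Gamma(s/2)}{\pi\,\Gamma(M)\,\Gamma(s/2+m+\frac12)}\cdot\tfrac12\Gamma(m-\tfrac12),$$

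$$E(\sigma_0|S|^{s-1})=\frac{\Gamma(M+ms-m)\,\Gamma(s/2)}{\pi\,\Gamma(M)\,\Gamma(s/2+m+\frac12)}\sum_{l=0}^mc_l\,\Gamma(m-l+\tfrac12)(s/2)_l.$$

These are equal by (14). The two measures agree by uniqueness of the Mellin transform. □

## A.3 Prescribing conditional moments

The first step below follows Reznick's method [12] of obtaining sums of even powers by inverting a convolution. The last step is a moment-matching argument in the spirit of [13].

**Lemma 4** *Let $\rho_1,\dots,\rho_m$ be strictly positive trigonometric polynomials in $\omega$. There are a trigonometric polynomial $\lambda_0(\omega,\omega_4)$ and constants $c_j>0$ such that*

$$\int\lambda_0(\omega,\omega_4)^{2j}\,d\omega_4=c_j\rho_j(\omega),\qquad j=1,\dots,m.$$

*Proof* Let $\mathcal T$ be the finite-dimensional space of trigonometric polynomials in $\omega$ of degree at most $D$ in each angle.

*Step 1: one measure on $\mathcal T$ for each order.* Choose $\epsilon>0$ smaller than the minimum of every $\rho_j$, and let $K(\omega)=\prod_i(1+\cos\omega_i)^D$. As $D\to\infty$, each fixed Fourier coefficient of $K^{2j}/\int K^{2j}$ tends to one. Divide the Fourier coefficients of $\rho_j-\epsilon$ by these coefficients. The resulting trigonometric polynomial tends uniformly to $\rho_j-\epsilon$, so it is eventually positive. Hence, for a large $D$ that we now fix, there are functions $r_j>0$ with

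$$\rho_j(\omega)-\epsilon=\int K(\omega-\theta)^{2j}r_j(\theta)\,d\theta.$$

Each translate of $K$ belongs to $\mathcal T$. Let $\nu_0$ be the standard normal measure on $\mathcal T$ for the $L^2$ inner product. It is invariant under shifts of $\omega$, so $\int f(\omega)^{2j}\nu_0(df)$ is a positive constant. Adding a multiple of $\nu_0$ to the measure on the translates gives a finite measure $\nu_j$ on $\mathcal T$. It has full support and finite moments, and

$$\int f(\omega)^{2j}\,\nu_j(df)=\rho_j(\omega). \tag{15}$$

*Step 2: combining the orders.* For a polynomial $P$ on the vector space $\mathcal T$, let $P_r$ be its homogeneous part of degree $r$. Put

$$\mathcal L_j(P)=P_0+\sum_{l=1}^jc_l\int P_{2l}\,d\nu_l.$$

We choose $c_1,\dots,c_m>0$ successively, so that $\mathcal L_j(P)>0$ for every nonzero $P\ge0$ of degree at most $2j$. This property is clear for $j=0$.

Suppose it holds for $j-1$. The polynomials $P\ge0$ of degree at most $2j$, with unit norm and $\mathcal L_{j-1}(P)\le0$, form a compact set. On this set $P_{2j}\ge0$. Moreover $P_{2j}\ne0$, because otherwise nonnegativity would force $\deg P\le2j-2$, contrary to the induction hypothesis. Since $\nu_j$ has full support, $\int P_{2j}\,d\nu_j$ is bounded away from zero on the set, and a large $c_j$ makes $\mathcal L_j$ positive there. For the other nonnegative $P$ of unit norm, $\mathcal L_j(P)\ge\mathcal L_{j-1}(P)>0$.

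*Step 3: a polynomial loop with these moments.* Let $\Phi(f)$ be the vector of all nonconstant monomials of degree at most $2m$ in the coordinates of $f\in\mathcal T$, and let $y^*=\mathcal L_m(\Phi)$. Then $y^*$ is interior to the convex hull of $\Phi(\mathcal T)$. Otherwise, a separating hyperplane would give a nonzero polynomial $a^\top(\Phi-y^*)\ge0$ on which $\mathcal L_m$ vanishes.

Take a simplex inside this convex hull with $y^*$ in its interior. Its vertices are convex combinations of finitely many points $\Phi(f_1),\dots,\Phi(f_n)$. Barycentric coordinates then give continuous probability weights $\pi_l(y)$, on a closed ball $\mathcal B$ centered at $y^*$, such that $\sum_l\pi_l(y)\Phi(f_l)=y$.

Let $s_y$ be the $\mathcal T$-valued step function on the circle that equals $f_l$ on consecutive arcs of measure $\pi_l(y)$. Let $s_{y,N}$ be its $N$th Fejér mean. The family $\{s_y:y\in\mathcal B\}$ is compact in $L^1$, so $s_{y,N}\to s_y$ in $L^1$ uniformly in $y$. All these functions take values in the convex hull of the $f_l$, where $\Phi$ is Lipschitz. Hence the continuous maps

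$$\Theta_N(y)=\int\Phi\{s_{y,N}(\omega_4)\}\,d\omega_4$$

converge uniformly to the identity on $\mathcal B$.

For large $N$, the map $y\mapsto y^*+y-\Theta_N(y)$ sends $\mathcal B$ into itself. By Brouwer's fixed point theorem, $\Theta_N(y)=y^*$ for some $y$. For this $y$, let $\lambda_0(\cdot,\omega_4)=s_{y,N}(\omega_4)$. Then $\int P\{\lambda_0(\cdot,\omega_4)\}\,d\omega_4=\mathcal L_m(P)$ whenever $\deg P\le2m$. Take $P(f)=f(\omega)^{2j}$ and apply (15). □

## A.4 A rotation that averages low-degree polynomials

The next lemma adapts the construction of exact designs from zeros of zonal functions in [1].

**Lemma 5** *For all $n\ge2$ and $k\ge1$, there is an $n\times n$ rotation matrix $O(\psi)$ whose entries are trigonometric polynomials in finitely many independent angles $\psi$, with the following property. For every polynomial $q$ of degree at most $k$, $E_\psi\,q\{O(\psi)w\}$ is a polynomial in $\|w\|^2$.*

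*Proof* For $n=2$, rotate by a uniform angle. For $n\ge3$, let $O'$ be the matrix already constructed for $n-1$, acting on the first $n-1$ coordinates.

On polynomials of degree at most $k$, averaging over $O'$ is the same as averaging over all rotations that fix $e_n$. It therefore sends a homogeneous harmonic polynomial $q$ of degree $l\le k$ to $q(e_n)Z_l$, where $Z_l$ is the zonal harmonic with $Z_l(e_n)=1$.

For $l\ge1$, $Z_l$ has mean zero on the sphere, so there is a rotation $R_l$ with $Z_l(R_le_n)=0$. Set $O=O'_0R_1O'_1\cdots R_kO'_k$, where the $O'_r$ are independent copies of $O'$. Averaging over these copies from left to right gives

$$E\,q(Ow)=q(e_n)\Big\{\prod_{r=1}^kZ_l(R_re_n)\Big\}Z_l(w)=0,\qquad1\le l\le k.$$

Every polynomial is a sum of homogeneous harmonic polynomials multiplied by powers of $\|w\|^2$, and the result follows. □

# Appendix B Proofs of the main results

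## B.1 Proof of Lemma 1

The products $f=\mathrm{He}_{j-1}(x)q(W)$, with $j\ge1$ and $j+\deg q\le k$, span the polynomials of degree at most $k-1$. They satisfy $xf-\partial_vf=\mathrm{He}_j(x)q(W)$. Thus (i) and (ii) are equivalent.

The replacement in (iii) preserves $E\{q(W)\mid Y\}$ and sets every moment in (ii) to zero. Thus (ii) and (iii) are equivalent.

If $v\perp\mathcal S_{Y|X}$, then $x$ is independent of $(W,Y)$, and (ii) holds. Hence $\mathcal S_k\subseteq\mathcal S_{Y|X}$.

Finally, suppose $v\perp\mathcal S_3$. The inner product of $v$ with (2) is then

$$E\,\partial_vf(X)-E\{\partial_vf(X-\mu_h)\mid Y_D=h\}.$$

This vanishes, because $\partial_vf$ is affine and both arguments are centered. □

## B.2 Proof of Proposition 1

For (i), let $v\perp\mathcal S_k$ and $\deg f\le k-1$. Normal integration by parts gives

$$0=E[Y\{v^\top Xf(X)-\partial_vf(X)\}]=E\{f(X)\,\partial_vg(X)\}.$$

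Taking $f=\partial_vg$ shows that $\partial_vg\equiv0$.

For (ii), we check Lemma 1(ii). Both links are even in $X_1$, so the moments with odd $j$ vanish. By (6) and (7), $E\{\mathrm{He}_2(X_1)\mid Q^2\}=0$. The same holds given $X_5Q$, because $(X_1,X_5Q)$ has the law of $(X_1,X_5|Q|)$. For $g=Q^2$, the remaining moments $E\{\mathrm{He}_2(X_1)X_l\mid Q^2\}$, $l\ge2$, vanish by symmetry in $X_l$. Adding independent noise preserves all these identities.

In each case, the partial derivatives of $g$ with respect to the variables it contains are linearly independent. Hence $e_1\in\mathcal S_{Y|X}$. □

## B.3 Proof of Proposition 2

Write $b_i=\sin^2\omega_i$ and $A_i=(b_iU_i)^m$ for $i=1,2$, and let $S=U_3^m\sin\omega_3$. Then $\Psi=A_1-A_2-LS$. The gamma shapes of $U_1$, $U_2$ and $U_3$ are $2m+1$, $3m$ and $2m^2$.

Let $F(y)=\exp(\mathrm ity^m)$ and $\phi_l=\phi_l(t)=EF(G_{l+1/2})$. Let $\Delta$ denote the backward difference in $l$. Lemma 2(i) gives $\Delta^j\phi_l=EF^{(j)}(G_{l+1/2})$ for $l\ge j$. In particular,

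$$\Delta\phi_l=\mathrm it\,\gamma_l\,\phi_{l+m-1},\qquad\gamma_l=m\,(l+\tfrac12)_{m-1}>0,\qquad l\ge1. \tag{16}$$

Fix $j\in\{1,\dots,m\}$.

*Step 1: the weight on $\omega_1$.* For $j\le l\le2m$, Lemma 2(ii) gives

$$E\{\mathrm{He}_{2j}(V_{11})\,b_1^{l-j}(1-b_1)^{2m+j-l}e^{\mathrm itA_1}\}=(2j-1)!!\,E\{b_1^l(1-b_1)^{2m+j-l}F^{(j)}(b_1G_{2m+j+1})\}.$$

By Lemma 2(iii), the right side is a positive constant times $\Delta^j\phi_l$. Thus, for any $\delta>0$, there is a combination $\alpha_j(b)$ of the polynomials $b^{l-j}(1-b)^{2m-l}$, with positive coefficients, such that

$$E\{\mathrm{He}_{2j}(V_{11})(1-b_1)^j\alpha_j(b_1)e^{\mathrm itA_1}\}=\sum_{l=j}^{2m}\delta^{l-j}\Delta^j\phi_l=\sum_{l=1}^{2m}a_l\,\Delta\phi_l=\mathrm it\,D_j(t). \tag{17}$$

Here

$$\sum_{l=1}^{2m}a_lz^l=z(z-1)^{j-1}\sum_{r=0}^{2m-j}(\delta z)^r,\qquad D_j=\sum_{l=1}^{2m}a_l\gamma_l\,\phi_{l+m-1}.$$

The polynomial $\alpha_j$ is strictly positive on $[0,1]$.

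As $\delta\to0$, we have $a_l=\delta^{l-j}\{1+O(\delta)\}$ for $j\le l\le2m$. Using $(y)_r-(y-1)_r=r(y)_{r-1}$, we also have

$$c:=\sum_{l=1}^ja_l\gamma_l\ \longrightarrow\ \Delta^{j-1}\gamma_j=m(m-1)\cdots(m-j+1)\,(j+\tfrac12)_{m-j}>0.$$

Fix $\delta$ so small that $c>0$ and $a_l>0$ for all $l>j$. In particular, $D_j(0)>0$.

*Step 2: the weights on $\omega_2$.* Only the terms of $D_j$ with $l\le j$ can have negative coefficients. For these terms, (16) telescopes to

$$\phi_{l+m-1}=\phi_0+\mathrm it\sum_{r=1}^{l+m-1}\gamma_r\,\phi_{r+m-1},$$

and the indices of $\phi$ on the right are at most $3m-2$. Hence

$$D_j=P_j+\mathrm it\,Q_j,\qquad P_j=c\,\phi_0+\sum_{l=j+1}^{2m}a_l\gamma_l\,\phi_{l+m-1},$$

where $Q_j$ is a linear combination of $\phi_0,\dots,\phi_{3m-1}$ with real constant coefficients.

Lemma 2(iii), with $n=3m-1$, gives real polynomials $\kappa_j$ and $\tilde\kappa_j$ such that

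$$P_j=E\{\kappa_j(b_2)e^{\mathrm itA_2}\},\qquad Q_j=E\{\tilde\kappa_j(b_2)e^{\mathrm itA_2}\}.$$

In the basis $b^l(1-b)^{3m-1-l}$, the coefficients of $\kappa_j$ are nonnegative, and those for $l=0$ and $l=3m-1$ are positive. So $\kappa_j$ is strictly positive on $[0,1]$.

*Step 3: the weight on $\omega_3$.* With $\sigma_0$, $\sigma_1$ and $\chi$ from Lemma 3, put

$$\tau_j=\kappa_j(b_2)\sigma_0(\omega_3)+L^{-1}\tilde\kappa_j(b_2)\sigma_1(\omega_3),\qquad\rho_j=\alpha_j(b_1)\,\tau_j.$$

For large $L$, all of $\rho_1,\dots,\rho_m$ are strictly positive. By Lemma 3,

$$E\{\tau_je^{\mathrm it(A_2+LS)}\}=\chi(Lt)(P_j+\mathrm itQ_j)=\chi(Lt)D_j(t).$$

Multiply the complex conjugate of this identity by (17). By independence,

$$E\{\mathrm{He}_{2j}(V_{11})\cos^{2j}(\omega_1)\rho_j(\omega)e^{\mathrm it\Psi}\}=\mathrm it\,\chi(Lt)\,|D_j(t)|^2.$$

The right side is purely imaginary, so (9) follows from (6). □

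## B.4 Proof of Proposition 3

Apply Lemma 4 to $\rho_1,\dots,\rho_m$. The nonzero trigonometric polynomial $\lambda_0\cos\omega_1$ can be written as $\sum_ru_r\cos\theta_r$, where $u_r>0$ and each $\theta_r$ is an integer combination of the angles plus a constant. Rescale it so that $\sum_ru_r=1$, and call the result $\lambda$. Then

$$1-\lambda^2=\sum_ru_r\sin^2\theta_r+\sum_ru_r(\cos\theta_r-\lambda)^2.$$

Let $\eta$ have the entries $\sqrt{u_r}\sin\theta_r$ and $\sqrt{u_r}(\cos\theta_r-\lambda)$, so that $\lambda^2+\|\eta\|^2=1$.

Given the angles, $V$ is standard normal. It is therefore independent of them, as Proposition 2 requires. The conditional correlation of $x$ and $V_{11}$ is $\lambda$, so Mehler's formula gives

$$E\{\mathrm{He}_r(x)\mid V,\omega,\omega_4\}=\lambda^r\,\mathrm{He}_r(V_{11}).$$

For odd $r$, (10) follows because $\Psi$ is even in $V_{11}$. For $r=2j$, averaging over $\omega_4$ gives

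$$E\{\mathrm{He}_{2j}(x)\mid V,\omega\}=c_j'\cos^{2j}(\omega_1)\,\rho_j(\omega)\,\mathrm{He}_{2j}(V_{11}) \tag{18}$$

for a constant $c_j'>0$. Since $\Psi$ is a function of $(V,\omega)$, (10) follows from (9). □

## B.5 Proof of Theorem 1

The coefficient of $x^{2m}$ in $\Psi$ is $(\lambda^2\sin^2\omega_1/2)^m\not\equiv0$, so $g$ depends on $x$. To prove (12), it is enough to take $q=q_1(w)q_2(\zeta)$, with $q_1$ and $q_2$ monomials.

*Step 1: removing $\zeta$.* Let $a+b\le k$. Given $\|\zeta_i\|$ and $2k\arg\zeta_i$ modulo $2\pi$, the mean of $\zeta_i^a\bar\zeta_i^{\,b}$ is $\|\zeta_i\|^{2a}$ if $a=b$, and zero otherwise. So $q_2$ can be replaced by a function of the radii $\|\zeta_i\|$. The radii are independent of $(x,w)$ and the angles. Conditioning on them, it suffices to show, for every bounded measurable $T$, that

$$E\{\mathrm{He}_j(x)q_1(w)T(\Psi^2)\}=0,\qquad j\ge1,\quad j+\deg q_1\le k.$$

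*Step 2: removing the direction of $w$.* We have $w=O(\psi)w'$. The variables $(x,w',\omega,\omega_4)$ determine $\Psi$ and are independent of $\psi$. Average over $\psi$ and apply Lemma 5. It now suffices to show

$$E\{\mathrm{He}_j(x)\|w'\|^{2l}T(\Psi^2)\}=0,\qquad j\ge1,\quad j+2l\le k. \tag{19}$$

*Step 3: removing the length of $w$.* Let $z=(x,w')$, and let $h(z)$ be the average of $T(\Psi^2)$ over $(\omega,\omega_4)$. Since $\Psi$ is homogeneous in $z$, rescaling $z$ only replaces $T$ by another bounded function. Proposition 3 holds for all such functions, so

$$\int h(z)\,\partial_x^j\,e^{-a\|z\|^2}\,dz=0,\qquad a>0,\quad1\le j\le k.$$

Let $\mathcal F$ be the space of functions of $u$ of the form $e^{-u/2}$ times a polynomial. Differentiating in $a$ at $a=1/2$, which is allowed because $h$ is bounded, we obtain

$$\int h(z)\,\partial_x^jF(\|z\|^2)\,dz=0,\qquad F\in\mathcal F,\quad1\le j\le k. \tag{20}$$

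Now $\partial_x^rF(\|z\|^2)$ equals $(2x)^rF^{(r)}(\|z\|^2)$ plus terms $x^{r'}\tilde F(\|z\|^2)$ with $r'<r$ and $\tilde F\in\mathcal F$. Also, differentiation is a bijection of $\mathcal F$. By induction on $r$, the two families

$$\{\partial_x^rF(\|z\|^2)\}\quad\text{and}\quad\{x^rF(\|z\|^2)\},\qquad0\le r\le k-1,\quad F\in\mathcal F,$$

span the same space $\mathcal E$. By (20), $\int h\,\partial_x\varphi\,dz=0$ for every $\varphi\in\mathcal E$.

Take $\varphi=\mathrm{He}_{j-1}(x)(\|z\|^2-x^2)^le^{-\|z\|^2/2}$. It lies in $\mathcal E$ because $j-1+2l\le k-1$. Since

$$\partial_x\varphi=-\mathrm{He}_j(x)\|w'\|^{2l}e^{-\|z\|^2/2},$$

this proves (19), and hence (12).

Finally, (12) remains true given $Y=g(X)+\varepsilon$. By Lemma 1, $e_1\perp\mathcal S_k$. But $e_1$ is not orthogonal to $\mathcal S_{Y|X}$, because $g$ depends on $x$. □

## B.6 Proof of Theorem 2

Let $g_0(x,W)$ be the polynomial of Theorem 1. Write $X=(Z,\zeta_0,W)$, with $Z\in\mathbb R^{2r}$ and $\zeta_0\in\mathbb C$. With $\psi_0=2\arg\zeta_0$, define the unit vector

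$$u=r^{-1/2}(\cos\psi_0,\sin\psi_0,\dots,\cos r\psi_0,\sin r\psi_0)^\top.$$

For a large integer $J_0$, $g_1=\|\zeta_0\|^{2J_0}g_0(u^\top Z,W)$ is a polynomial. We take

$$g=h_n\circ g_1,\qquad h_n(y)=\prod_{|l|\le n^2}(y-l/n),$$

with $n$ chosen below.

*Proof of (i).* The variable $u^\top Z$ is standard normal and independent of $(\zeta_0,W)$. The Hermite polynomial with multi-index $\alpha$ satisfies

$$E\{\mathrm{He}_\alpha(Z)\mid u^\top Z,\zeta_0,W\}=u^\alpha\,\mathrm{He}_{|\alpha|}(u^\top Z).$$

Applying (12) conditionally on $\zeta_0$ gives $E\{\mathrm{He}_\alpha(Z)q(\zeta_0,W)\mid Y\}=0$ whenever $\alpha\ne0$ and $|\alpha|+\deg q\le k$. By Lemma 1, $\mathcal S_k$ lies in the coordinate space of $(\zeta_0,W)$. The dimension $d_k$ of that space depends only on $k$.

For a nonzero $v$ in the coordinate space of $Z$,

$$\partial_vg=h_n'(g_1)\,\|\zeta_0\|^{2J_0}\,(u^\top v)\,\partial_xg_0(u^\top Z,W),$$

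and every factor is nonzero almost surely. So this $2r$-dimensional space meets $\mathcal S_{Y|X}^\perp$ only at zero, and $\dim\mathcal S_{Y|X}\ge2r$.

*Proof of (ii).* On $[-n,n]$, the sign of $h_n$ alternates over intervals of length $1/n$. Its integral against any fixed probability density therefore tends to zero.

For almost every $(\zeta_0,W)$, $g_1$ is a nonconstant polynomial in $Z$, so its conditional law has a density. By dominated convergence,

$$\epsilon_n:=E\big|E\{\mathrm{sign}(Y)\mid\zeta_0,W\}\big|\to0.$$

A classifier based on $(\zeta_0,W)$, and in particular one based on $\Pi_kX$, has accuracy at most $(1+\epsilon_n)/2$. Choose $n$ with $\epsilon_n\le2\epsilon$. □

## B.7 Proof of Theorem 3

To obtain the exponent $2m$, replace $\rho_m$ in B.4 by

$$\rho_m+\epsilon\,\alpha_m(b_1)\sin\omega_3,$$

where $\epsilon>0$ is small enough to keep it strictly positive. The proof of Proposition 3 still gives (10) for $r<2m$.

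At order $2m$, (9) and (18) give

$$E\{\mathrm{He}_{2m}(x)\Psi^2\}=c_m'\,\epsilon\,E(R\,\Psi^2\sin\omega_3),\qquad R=\mathrm{He}_{2m}(V_{11})(1-b_1)^m\alpha_m(b_1).$$

By (17), $ER=0$ and $E(RA_1)=D_m(0)>0$. Only the term $-2LS(A_1-A_2)$ of $\Psi^2$ is odd in $\omega_3$. Hence

$$E(R\,\Psi^2\sin\omega_3)=-2L\,D_m(0)\,E(U_3^m\sin^2\omega_3)\ne0.$$

Now form the polynomial (11), set $x=\beta_0^\top X$, and regard all its other variables as the noise vector $\varepsilon$. The radii $\|\zeta_i\|$ are independent of $(x,\Psi)$. Therefore $E\{\mathrm{He}_r(x)\mid Y\}=0$ for $1\le r<2m$, while $E\{\mathrm{He}_{2m}(x)Y\}\neq0$. The generative exponent is $2m$. □
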